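# The Minimax Exponent for the Proportion of Small Area Means Below a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction of the proportion of $n$ small area means that lie below a fixed threshold is studied under a normal area level model with Hölder smooth mean and between area variance functions. The known sampling variances and the covariate density are bounded away from zero and infinity, while the between area variance may be as small as $n^{-\ell}$. Plug-in local polynomial prediction is consistent for $\ell$ below a critical value $\ell^*$. It is shown that no predictor is uniformly consistent for $\ell>\ell^*$. For $\ell<\ell^*$, the minimax root mean squared error is determined up to logarithmic factors, for any known smoothness and any dimension. Its exponent equals $1/2$ at $\ell=0$ and stays bounded away from zero as $\ell$ increases to $\ell^*$. When the mean function is at least as smooth as the variance function, the exponent has infinitely many linear pieces.

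**Keywords:** Ensemble estimation, Minimax lower bound, Variance function.

## 1 Introduction

Users of small area statistics often ask how many areas fall below a standard, such as a poverty line. Shrinkage predictors are less dispersed than the true means, so counting the predictions below the standard gives a biased answer (Louis, 1984; Shen and Louis, 1998). A model-based answer depends on the between area variance, which can be much smaller than the sampling variances when the covariates are good.

Mukhopadhyay and Maiti (2006) model both the mean and the between area variance as smooth functions of covariates. They estimate both by local polynomial regression and obtain the usual nonparametric rates. For area-by-area prediction, lower bounds of this type are given in related models by Ignatiadis and Wager (2019) and Chen (2022). Quantities aggregated over areas, which Mukhopadhyay and Maiti do not treat, leave more room for improvement. We determine how much, for the proportion of areas below a threshold.

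For example, take one covariate, twice differentiable functions, and a between area variance of at least $n^{-\ell}$. Plugging in local linear estimators guarantees an error of order $n^{-(2/5-\ell)}$ for $\ell<2/5$. Under the normal model of Section 2, the best possible exponent in this range is

$$\min\left\{\tfrac12-\ell,\ \tfrac89-2\ell,\ \tfrac97-3\ell,\ \ldots,\ \tfrac{2k^2}{5k-1}-k\ell,\ \ldots\right\}.$$

It tends to $2/25$ as $\ell\uparrow2/5$. For $\ell>2/5$ the minimax error does not tend to zero at all.

Earlier work on the distribution of latent means covers other regimes. Zhang (2005) gives root-$n$ information bounds for sums of latent variables, and Jochmans and Weidner (2018) let the sampling variances tend to zero. Without covariates, normal deconvolution has logarithmic rates (Fan, 1991). These become polynomial when the latent distribution has a normal component of fixed size (Kim and Sen, 2026).

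The closest mathematical results concern integral functionals. Lepski et al. (1999) found the exponent $\alpha/(2\alpha+1-1/k)$ for the $L_k$ norm of an $\alpha$-smooth signal, with $k$ even, and multiples of these exponents reappear below. Our lower bound is a form of the moment matching used there and by Cai and Low (2011). Our predictor uses Taylor expansion about a pilot (Birgé and Massart, 1995) and multiresolution truncation of higher order terms (Kerkyacharian and Picard, 1996; Robins et al., 2008). The present problem differs in having two unknown functions, which are confounded at fine scales (Wang et al., 2008), and a functional that becomes singular as $n$ grows.

In Section 2 we describe the model and define the exponent. Section 3 states the results and proves the lower bound. In Section 4 we construct a predictor that attains it up to logarithmic factors. Section 5 is a summary.

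## 2 Framework for Predicting a Proportion of Areas

For areas $i=1,\ldots,n$, we observe a covariate $X_i$ and a direct estimate $y_i$ of the area mean $\theta_i$, where

$$y_i=\theta_i+e_i,\qquad \theta_i=m(X_i)+u_i. \tag{1}$$

For a fixed real $t$, the quantity to be predicted is $F_n=n^{-1}\sum_i 1\{\theta_i\le t\}$.

Let $\|g\|_{C^s}$ be the Hölder norm on $[0,1]^d$. With $s'$ the largest integer below $s$, it is the maximum of the sup norms of the derivatives of order at most $s'$ and the $(s-s')$-Hölder constants of those of order $s'$. Fix $\alpha_1,\alpha_2>0$, $\ell\ge0$ and $L\ge|t|+3$, and put $\lambda=n^{-\ell}$. We assume the following.

**(A1)** The $X_i$ are independent with density $f$ on $[0,1]^d$, and $0<f_-\le f\le f_+$.

**(A2)** Given the covariates, $u_i\sim N(0,v(X_i))$ and $e_i\sim N(0,D_i)$ are all independent. The $D_i$ are known constants with $0<D_-\le D_i\le D_+$.

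**(A3)** The pair $(m,v)$ belongs to
$$\mathcal F_n=\{(m,v):\ \|m\|_{C^{d\alpha_1}}\le L,\ \|v\|_{C^{d\alpha_2}}\le L,\ v\ge\lambda\}.$$

Thus $\alpha_1$ and $\alpha_2$ measure smoothness per dimension. Write $\|Z\|_p=(E|Z|^p)^{1/p}$, where the expectation includes the covariates. The minimax error is

$$R_n=\inf_{\hat F}\ \sup_{\mathcal F_n}\|\hat F-F_n\|_2,$$

with the infimum over all functions of the data. Constants $c,C>0$ do not depend on $n$ or $(m,v)$.

Put $\psi(\mu,\nu)=\Phi\{(t-\mu)/\sqrt\nu\}$ and $\psi_j=\partial_\mu^j\psi$. The function $\psi$ solves the heat equation $\partial_\nu\psi=\frac12\partial_\mu^2\psi$, and

$$\partial_\mu^a\partial_\nu^b\psi=2^{-b}\psi_{a+2b},\qquad |\psi_j(\mu,\nu)|\le C_j\lambda^{-j/2}\quad(\nu\ge\lambda). \tag{2}$$

The $\theta_i$ are independent and identically distributed, so

$$\|F_n-\Psi\|_2\le\frac1{2\sqrt n},\qquad \Psi=\int\psi(m(x),v(x))f(x)\,dx. \tag{3}$$

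For $w=1,2$ let $q_w=1/(2\alpha_w+1)$. The usual rates for $\hat m$ and $\hat v$ are $n^{-\alpha_1q_1}$ and $n^{-\alpha_2q_2}$. Suppose estimators with these rates, and with $\hat v\ge\lambda$, are plugged into $\psi$. By (2), the resulting error is at most of order $n^{-\rho_0}$, where

$$\rho_0(\ell)=\min\{\alpha_1q_1-\ell/2,\ \alpha_2q_2-\ell\}. \tag{4}$$

This exponent is positive exactly when $\ell$ is below

$$\ell^*=\min\{2\alpha_1q_1,\ \alpha_2q_2\}.$$

We now define the optimal exponent. For integers $a_1,a_2\ge0$, not both zero, let

$$\kappa(a_1,a_2)=\min_{\substack{q_1\le s_1\le1\\ q_2\le s_2\le1}}\max\left\{\sum_wa_w\alpha_ws_w,\ \ \frac12\sum_wa_w(1-s_w)+\frac12\max_{w:a_w>0}s_w\right\}.$$

For $0\le\ell<\ell^*$ put

$$\rho(\ell)=\min_{a_1,a_2}\{\kappa(a_1,a_2)-(a_1/2+a_2)\ell\},\qquad \tau_n=n^{-\rho(\ell)}. \tag{5}$$

The proofs use an equivalent description. An *entry* is a pair $(w,N)$ with type $w\in\{1,2\}$ and resolution $N\in[n^{q_w},n]$. It represents the part of $m$ (type 1) or of $v$ (type 2) that varies on cells of volume $1/N$. For a nonempty list $\mathbf c=((w_r,N_r))_{r\le k}$ of entries, define

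$$\mathsf B(\mathbf c)=\prod_r\lambda^{-w_r/2}N_r^{-\alpha_{w_r}},\qquad 
\mathsf S(\mathbf c)=(\max_rN_r)^{-1/2}\prod_r\lambda^{-w_r/2}(N_r/n)^{1/2}.$$

These will be the bias from omitting a product of such parts and the standard error from estimating it. With $\eta=(\ell^*-\ell)/2>0$, every entry satisfies

$$\lambda^{-w/2}N^{-\alpha_w}\le n^{-w\eta},\qquad N^{-\alpha_w}\le(N/n)^{1/2}. \tag{6}$$

If $N_1\le\cdots\le N_k$, then

$$\mathsf S(\mathbf c)=n^{-1/2}\lambda^{-\sum_rw_r/2}\prod_{r<k}(N_r/n)^{1/2}, \tag{7}$$

so $\mathsf S$ is nondecreasing in each resolution.

Replacing the resolutions of each type by their geometric mean leaves $\mathsf B$ unchanged and does not decrease $\mathsf S$. Writing these means as $n^{s_1}$ and $n^{s_2}$ gives

$$\tau_n=\max_{\mathbf c}\ \min\{\mathsf B(\mathbf c),\mathsf S(\mathbf c)\}. \tag{8}$$

By (6), only lists of bounded length matter. The extrema in (5) and (8) are therefore attained.

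## 3 Theory for the Minimax Error

### 3.1 The Minimax Exponent

**Theorem 3.1** *Assume (A1)–(A3).*

*(a) If $0\le\ell<\ell^*$, then for all large $n$,*
$$c\,n^{-\rho(\ell)}\le R_n\le C(\log n)^C\,n^{-\rho(\ell)}.$$

*(b) If $\ell>\ell^*$, then $\liminf_nR_n>0$.*

*The lower bounds hold when $f$ is known. The predictor attaining the upper bound uses $\alpha_1,\alpha_2,\ell,f_-$ and $f_+$, but not $f$.*

**Proposition 3.2** *Let $0\le\ell<\ell^*$.*

*(i) $\rho(0)=1/2$ and $\rho(\ell)\le1/2-\ell$.*

*(ii) $\rho(\ell)\ge\rho_0(\ell)+q_1q_2\min(\alpha_1,\alpha_2)$.*

*(iii) If $\alpha_1\ge\alpha_2$, then*
$$\rho(\ell)=\min_{k\ge1}\left[\max\left\{\frac12,\ \frac{k^2\alpha_2}{(2\alpha_2+1)k-1}\right\}-k\ell\right]. \tag{9}$$
*This function has infinitely many linear pieces and tends to $\alpha_2/(2\alpha_2+1)^2$ as $\ell\uparrow\ell^*$.*

*Proof.* (i) The second member of the maximum defining $\kappa$ is always at least $1/2$. The choice $s_2=q_2$ gives $\kappa(0,1)=1/2$.

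(ii) Put $\alpha=\min_w\alpha_w$, $q=\min_wq_w$ and $U=\sum_wa_w(s_w-q_w)$. Subtract $(a_1/2+a_2)\ell$ from the two members of the maximum. Since $(1-q_w)/2=\alpha_wq_w$, the results are at least $\rho_0+\alpha U$ and $\rho_0+(q-U)/2$. The average of these bounds, with weights proportional to $1$ and $2\alpha$, is $\rho_0+\alpha q/(2\alpha+1)=\rho_0+\alpha q_1q_2$.

(iii) Replace each entry $(1,N)$ by $(2,N')$, where $N'=\max(N,n^{q_2})$. By (7), $\mathsf S$ does not decrease. Neither does $\mathsf B$, because

$$(N')^{-\alpha_2}=\min(N^{-\alpha_2},n^{-\alpha_2q_2})\ge N^{-\alpha_1}.$$

So only the numbers $\kappa_k=\kappa(0,k)$ matter.

The increasing function $k\alpha_2s$ meets the nonincreasing function $\{k-(k-1)s\}/2$ at $s=k/\{(2\alpha_2+1)k-1\}>q_2$. Their maximum is minimized there, or at $s=1$ if that point exceeds one. This proves (9).

Here $\ell^*=\alpha_2q_2$, and

$$\frac{k^2\alpha_2}{(2\alpha_2+1)k-1}=\ell^*\left(k+q_2+\frac{q_2^2}{k-q_2}\right).$$

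Thus $\kappa_k$ is convex in $k$, and its increments eventually increase strictly to $\ell^*$. Every large $k$ is therefore the unique minimizer in (9) on an open interval of values of $\ell$. The limit at $\ell^*$ is $\inf_k(\kappa_k-k\ell^*)=\ell^*q_2$. ∎

**Remark 1.** The plug-in bound (4) can be improved by a fixed power of $n$ throughout $\ell<\ell^*$, but its range cannot be extended past $\ell^*$. The minimax exponent therefore jumps at $\ell^*$.

**Remark 2.** When $\ell=0$, the rate is $n^{-1/2}$ up to logarithmic factors, for every positive smoothness and every dimension.

### 3.2 The Lower Bound

The least favorable functions carry several layers of random signs whose product is the same at every point. The proportion depends on that product, and the data say little about it. The next lemma quantifies this. Part (b) is the familiar parity check rule of coding theory.

For a uniform random sign $\omega$ and data $Z$, put $\mathcal I(\omega;Z)=E[\{E(\omega\mid Z)\}^2]$. Let $p_\pm$ be the densities of $Z$ given $\omega=\pm1$, and put $H^2(Z)=\int(\sqrt{p_+}-\sqrt{p_-})^2$.

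**Lemma 3.3** *(a) If $Z_1,\ldots,Z_M$ are independent given $\omega$, then*
$$\mathcal I(\omega;Z_1,\ldots,Z_M)\le\sum_iH^2(Z_i)\le2\sum_i\mathcal I(\omega;Z_i).$$
*(b) If the pairs $(\omega,Z)$ and $(\omega',Z')$ are independent, then*
$$\mathcal I(\omega\omega';Z,Z')=\mathcal I(\omega;Z)\,\mathcal I(\omega';Z').$$

*Proof.* We have $\mathcal I=\frac12\int(p_+-p_-)^2/(p_++p_-)$, which lies between $H^2/2$ and $H^2$. Squared Hellinger distance is subadditive over products, which gives (a). In (b), the posterior mean is the product of two independent posterior means. ∎

Call $N$ *dyadic* if it is a power of $2^d$. For such $N$, let $\mathcal P_N$ be the partition of $[0,1]^d$ into $N$ congruent cubes. These partitions are nested.

**Proposition 3.4** *Assume (A1)–(A3). Fix $k\ge1$ and $w_1,\ldots,w_k\in\{1,2\}$. Let the dyadic numbers $N_1\le\cdots\le N_k\le n$ and the amplitudes $A_r>0$, all depending on $n$, satisfy*

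$$A_r\le\min\{N_r^{-\alpha_{w_r}},\lambda^{w_r/2}\},\qquad N_k\prod_r\frac{nA_r^2}{N_r}=O(1). \tag{10}$$

*Put $\tau=\prod_rA_r\lambda^{-w_r/2}$, and suppose that $k=1$ or $N_1^{-1/2}=o(\tau)$. Then, for all large $n$,*
$$\inf_{\hat F}\sup_{\mathcal F_n}\|\hat F-\Psi\|_2\ge c\tau.$$

*Proof. Step 1: the prior.* Fix a smooth function $0\le\chi\le1$ with compact support in $(0,1)^d$ that equals one on a set of volume at least $1-1/(2k)$. Let $\chi_r$ consist of a rescaled copy of $\chi$ on each cell of $\mathcal P_{N_r}$. Then $\int\prod_r\chi_r\ge1/2$.

Draw a uniform sign $\omega$. For $r<k$, let $\epsilon_r(x)$ be constant on each cell of $\mathcal P_{N_r}$, with all these values independent uniform signs, independent of $\omega$. Define $\epsilon_k$ by requiring

$$\epsilon_1(x)\cdots\epsilon_k(x)=\omega\quad\text{for all }x.$$

It is constant on the cells of $\mathcal P_{N_k}$.

Let $\mu_0=t-\sqrt{2\lambda}/\pi$. For a small constant $c_0$, put $b_r=c_0A_r\epsilon_r\chi_r$ and

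$$m=\mu_0+\sum_{r:w_r=1}b_r,\qquad v=2\lambda+\sum_{r:w_r=2}b_r.$$

By (10), $b_r$ has $C^{d\alpha_{w_r}}$ norm at most $Cc_0$, and $v\ge(2-kc_0)\lambda$. Hence $(m,v)\in\mathcal F_n$ when $c_0$ is small.

*Step 2: the effect of $\omega$ on $\Psi$.* The function

$$\varphi(z_1,z_2)=\psi(\mu_0+\sqrt\lambda\,z_1,\ 2\lambda+\lambda z_2)=\Phi\left(\frac{\sqrt2/\pi-z_1}{\sqrt{2+z_2}}\right)$$

does not depend on $n$. Let $a_w$ be the number of $r$ with $w_r=w$. By (2), $\partial_1^{a_1}\partial_2^{a_2}\varphi(0,0)$ is a nonzero multiple of a Hermite polynomial evaluated at $1/\pi$. It is nonzero because $1/\pi$ is transcendental.

For fixed $x$, the signs $\epsilon_1(x),\ldots,\epsilon_k(x)$ are independent and uniform, with product $\omega$. Thus $E[\omega\,\psi(m(x),v(x))]$ is a $k$-fold central difference of $\varphi$. It equals $c_0^k\tau\prod_r\chi_r(x)$ times an average of $\partial_1^{a_1}\partial_2^{a_2}\varphi$ over points within $kc_0$ of the origin. For small $c_0$, that derivative has constant sign and is bounded away from zero there. Integrating against $f$ gives

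$$E(\Psi\mid\omega)=E\Psi+\omega\Delta,\qquad|\Delta|\ge c\,c_0^k\tau. \tag{11}$$

If $k=1$, then $\Psi$ is a function of $\omega$. Otherwise, the contributions to $\Psi$ from the cells of $\mathcal P_{N_1}$ are independent given $\omega$, and each lies in $[0,f_+/N_1]$. In both cases,

$$\|\Psi-E(\Psi\mid\omega)\|_2=o(\tau). \tag{12}$$

*Step 3: the information about $\omega$.* Given the covariates and the signs, generate independent *layers*

$$y_i^{(r)}\sim\begin{cases}N(b_r(X_i),\ D_i/k),&w_r=1,\\ N(0,\ D_i/k+b_r(X_i)),&w_r=2,\end{cases}$$

taking $c_0\le D_-/(2k)$. The sum of the layers and an independent $N(\mu_0,2\lambda)$ variable has the law of $y_i$. It therefore suffices to prove the bound when all layers are observed.

Condition on the covariates, and let $n(Q)$ be the number of them in a cell $Q$. The variances above are at least $D_-/(2k)$. For $Q\in\mathcal P_{N_r}$, the first inequality of Lemma 3.3(a) gives

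$$\mathcal I\big(\epsilon_r(Q);\ \text{layer }r\text{ in }Q\big)\le Cc_0^2\,n(Q)A_r^2. \tag{13}$$

Put $\omega_r=\epsilon_r\cdots\epsilon_k=\omega\epsilon_1\cdots\epsilon_{r-1}$. For $Q\in\mathcal P_{N_r}$, let $Z_{r,Q}$ consist of layers $r,\ldots,k$ in $Q$, and put $\mathcal I_{r,Q}=\mathcal I(\omega_r(Q);Z_{r,Q})$.

Let $r<k$. On $Q$, the sign $\omega_r$ is the product of the independent uniform signs $\epsilon_r(Q)$ and $\omega_{r+1}(Q)$. Layer $r$ is generated from the first of these. The later layers are generated from the second, using new randomness that is independent across the subcells $Q'\in\mathcal P_{N_{r+1}}$ of $Q$. Lemma 3.3 and (13) now give

$$\mathcal I_{r,Q}\le2Cc_0^2\,n(Q)A_r^2\sum_{Q'\subseteq Q}\mathcal I_{r+1,Q'}.$$

Iterate this inequality and use (13) at $r=k$. The $Z_{1,Q}$ are independent given $\omega=\omega_1$, so one more use of Lemma 3.3(a) yields

$$\mathcal I(\omega;\text{all layers})\le(2Cc_0^2)^k\sum_{Q\in\mathcal P_{N_k}}\prod_rn(Q_r)A_r^2,$$

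where $Q_r$ is the cell of $\mathcal P_{N_r}$ containing $Q$.

Since $N_r\le n$, the binomial counts satisfy $\|n(Q_r)\|_k\le Cn/N_r$. By Hölder's inequality and (10), the expectation of the last display is at most $Cc_0^{2k}$. Choose $c_0$ so that this is at most $3/4$. The expected posterior variance of $\omega$ is then at least $1/4$.

By (11), every $\hat F$ satisfies $\|\hat F-E(\Psi\mid\omega)\|_2\ge|\Delta|/2$ under the prior. Together with (12), this proves the proposition. ∎

*Proof of the lower bound in Theorem 3.1(a).* For $\ell=0$, take $m\equiv t$ and $v\equiv1$. Every predictor has mean squared error at least

$$n^{-2}\sum_iE\operatorname{Var}(1\{\theta_i\le t\}\mid y_i)\ge c/n.$$

Now let $0<\ell<\ell^*$. Among the lists attaining (8), choose one, $\mathbf c$, with the fewest entries. Its resolutions can be written $n^{s_1}\le\cdots\le n^{s_k}$, with types and exponents that do not depend on $n$. Let $N_r$ be the largest dyadic number not exceeding $n^{s_r}$, and put

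$$A_r=n^{-\alpha_{w_r}s_r}\{\tau_n/\mathsf B(\mathbf c)\}^{1/k}.$$

Then $\tau=\tau_n$. The first condition in (10) follows from (6) and $\tau_n\le\mathsf B(\mathbf c)$. The quantity in the second is of order $\{\tau_n/\mathsf S(\mathbf c)\}^2\le1$.

Suppose $k\ge2$. Let $\mathbf c'$ be the first entry and $\mathbf c''$ the remaining entries. By (6), both lists have $\mathsf B\ge\tau_n$. Neither attains (8), so both have $\mathsf S<\tau_n$. These quantities are fixed powers of $n$, so in fact both have $\mathsf S=o(\tau_n)$. Hence

$$n^{-s_1/2}=\frac{\mathsf S(\mathbf c')\,\mathsf S(\mathbf c'')}{\mathsf S(\mathbf c)}=o(\tau_n).$$

Proposition 3.4 thus applies for every $k$. Proposition 3.2(i) gives $n^{-1/2}=o(\tau_n)$, so (3) transfers the bound from $\Psi$ to $F_n$. ∎

*Proof of Theorem 3.1(b).* Choose $w$ with $w\ell>2\alpha_wq_w$. Give all $k$ layers type $w$, amplitude $A=\lambda^{w/2}$, and resolution equal to the largest dyadic $N\le n^{q_w}$. The first condition in (10) holds. Since $nA^2/N=O(n^{2\alpha_wq_w-w\ell})$, so does the second, for a sufficiently large fixed $k$. Here $\tau=1$ and $N\to\infty$. Proposition 3.4 and (3) give the result. ∎

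## 4 A Predictor Attaining the Exponent

Assume $\ell<\ell^*$, and fix an integer $K\ge1/(2\eta)$. The symbol $\lesssim$ denotes inequality for large $n$ up to a factor $C(\log n)^C$, uniformly over $\mathcal F_n$ and $x$. By (3) and Proposition 3.2(i), it suffices to estimate $\Psi$ with error $\lesssim\tau_n$.

We begin with two reductions. First, add independent $N(0,D_+-D_i)$ noise to $y_i$. The observations are then identically distributed, with sampling variance $D=D_+$.

Second, form $3K+4$ disjoint subsamples whose sizes are independent Poisson variables with mean $n_0=n/(6K+8)$. If the total exceeds $n$, which has probability at most $e^{-cn}$, report zero. The final estimate is truncated to $[0,1]$, so this event is negligible, and we may treat the subsamples as independent Poisson processes. In particular, data in disjoint cells are independent. By Jensen's inequality, the added randomness can be averaged out without increasing the error.

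### 4.1 Local Polynomial Fits

Let $\bar N$ be the largest dyadic number not exceeding $n/\log^2n$. Take a dyadic $N\le\bar N$ and a cell $Q\in\mathcal P_N$. Let $\mathbf z(x)$ be the vector of monomials of degree at most $\lceil d\max_w\alpha_w\rceil$, in coordinates that map $Q$ onto the unit cube. For one subsample with responses $Y_i$, put

$$\Gamma=\frac Nn\sum_{X_i\in Q}\mathbf z(X_i)\mathbf z(X_i)^T,\qquad U=\frac Nn\sum_{X_i\in Q}\mathbf z(X_i)Y_i.$$

By (A1), the eigenvalues of $E\Gamma$ lie in $[2c_1,C_1/2]$ for known positive constants $c_1,C_1$. Call $Q$ *good* if those of $\Gamma$ lie in $[c_1,C_1]$. The fit at resolution $N$ is $\mathbf z(x)^T\Gamma^{-1}U$ on good cells and zero on the others.

A *replicate* consists of three subsamples, used as follows.

1. The first gives fits $\hat m_N$ of the $y_i$, at all resolutions.
2. The second gives a fit $\tilde m$ of the $y_i$ at resolution $\bar N$.
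3. The third gives fits $\hat v_N$ of the adjusted residual products $\{y_i-\hat m_{\bar N}(X_i)\}\{y_i-\tilde m(X_i)\}-D$.

We form replicates $0,1,\ldots,K$ and keep the last subsample for evaluation. Put $m_N=E\hat m_N$ and $v_N=E\hat v_N$. These functions are the same for all replicates.

**Lemma 4.1** *On a cell of $\mathcal P_N$, the fits $\hat m_N$ and $\hat v_N$ depend only on data in that cell. For each fixed $p\ge2$,*

$$|m_N-m|\lesssim N^{-\alpha_1},\qquad|v_N-v|\lesssim N^{-\alpha_2}+n^{-2\alpha_1},$$
$$\|\hat m_N(x)-m_N(x)\|_p+\|\hat v_N(x)-v_N(x)\|_p\lesssim(N/n)^{1/2}.$$

*Proof.* The first statement holds because the partitions are nested.

By Bernstein's inequality, all cells at all resolutions are good in all subsamples, except with probability at most $Cn\exp(-c\log^2n)$. The weights of every fit have bounded absolute sum. Hence all responses and fits have bounded moments given the covariates.

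Suppose all cells are good. The weights then reproduce polynomials, so the conditional bias of $\hat m_N$ is $O(N^{-\alpha_1})$. By independence of the three subsamples, an adjusted residual product has conditional mean $v(X_i)+O(\bar N^{-2\alpha_1})$. The conditional bias of $\hat v_N$ is therefore $O(N^{-\alpha_2}+\bar N^{-2\alpha_1})$. This proves the bias bounds.

Each of $\Gamma$ and $U$ is a sum of $\bar N/N$ independent contributions from cells of $\mathcal P_{\bar N}$, each with $L_p$ norm $O(N/\bar N)$. By the Marcinkiewicz–Zygmund inequality, both lie within $C(N/\bar N)^{1/2}$ of their means in $L_p$. On a good cell,

$$\Gamma^{-1}U-(E\Gamma)^{-1}EU=\Gamma^{-1}(U-EU)+\Gamma^{-1}(E\Gamma-\Gamma)(E\Gamma)^{-1}EU.$$

On a cell that is not good, the fit differs from $\mathbf z(x)^T(E\Gamma)^{-1}EU$ by a bounded amount. So the $L_p$ distance from the fit to this constant is $\lesssim(N/n)^{1/2}$, and the same follows for the distance to its mean. ∎

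### 4.2 Construction of the Predictor

Let $N^{(w)}$ be the smallest dyadic number that is at least $n^{q_w}$. From replicate 0, take the pilots

$$\hat m^0=\hat m_{N^{(1)}},\qquad\hat v^0=\max(\lambda,\hat v_{N^{(2)}}).$$

Since $v\ge\lambda$ and $2\alpha_1>\ell^*$, Lemma 4.1 gives

$$\lambda^{-1/2}\|\hat m^0(x)-m(x)\|_p\lesssim n^{-\eta},\qquad\lambda^{-1}\|\hat v^0(x)-v(x)\|_p\lesssim n^{-2\eta}. \tag{14}$$

In particular, by (2), the plug-in average of $\psi(\hat m^0,\hat v^0)$ over the evaluation subsample is uniformly consistent.

Define the heat polynomials $h_j$ by

$$\sum_{j\ge0}h_j(\mu,\nu)\zeta^j=e^{\zeta\mu+\zeta^2\nu/2},\qquad h_j(\mu,\nu)=\sum_{a+2b=j}\frac{\mu^a\nu^b}{a!\,b!\,2^b}. \tag{15}$$

Write $\hat\psi_j=\psi_j(\hat m^0,\hat v^0)$, and expand $\psi$ to degree $K$ about the pilots. By (2),

$$\psi(m,v)=\sum_{j\le K}\hat\psi_j\,h_j(m-\hat m^0,v-\hat v^0)+\mathrm{Rem}. \tag{16}$$

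The remainder is bounded by a finite sum of terms $C(|m-\hat m^0|/\sqrt\lambda)^a(|v-\hat v^0|/\lambda)^b$ with $a+2b>K$. By (14), $\|\mathrm{Rem}(x)\|_2\lesssim n^{-K\eta}\le n^{-1/2}$.

We next split the pilot errors by resolution. In any replicate other than 0, and for dyadic $N^{(1)}\le N\le\bar N$, put

$$\hat\delta_{1,N}=\begin{cases}\hat m_N-\hat m^0,&N=N^{(1)},\\ \hat m_N-\hat m_{N/2^d},&N>N^{(1)}.\end{cases}$$

Define $\hat\delta_{2,N}$ in the same way from $\hat v_N$, $\hat v^0$ and $N^{(2)}$. Let $\delta_{w,N}$ be the expectation of $\hat\delta_{w,N}$ given the pilots. Then

$$m-\hat m^0=\sum_N\delta_{1,N}+(m-m_{\bar N}),\qquad v-\hat v^0=\sum_N\delta_{2,N}+(v-v_{\bar N}).$$

Put $M_j=h_j(m-m_{\bar N},v-v_{\bar N})$. The generating function of the heat polynomials in (16) factors as

$$\exp\Big(\sum_{w,N}\zeta^w\delta_{w,N}/w\Big)\sum_jM_j\zeta^j.$$

Expanding the exponential and integrating (16), we obtain

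$$\Psi=\sum_{\mathbf c,j}\frac{T_{\mathbf c,j}}{k!\prod_rw_r}+\int\mathrm{Rem}\cdot f,\qquad 
T_{\mathbf c,j}=\int\hat\psi_J\,M_j\prod_{r=1}^k\delta_{w_r,N_r}\,f. \tag{17}$$

Here $\mathbf c=((w_r,N_r))_{r\le k}$ is an ordered, possibly empty, list with dyadic $N^{(w_r)}\le N_r\le\bar N$. The sum is over pairs with $j\ge0$ and $J=j+\sum_rw_r\le K$. It has $O(\log^Kn)$ terms.

Let a superscript $[r]$ denote replicate $r$. For a term with $k$ entries, define

$$\hat M_j(x,y)=\sum_{a+2b=j}\frac1{a!\,b!\,2^b}\prod_{r=k+1}^{k+a}\{y-\hat m_{\bar N}^{[r]}(x)\}\prod_{r=k+a+1}^{k+a+b}\{-D-\hat v_{\bar N}^{[r]}(x)\}.$$

Its expectation for fixed $y$ is $h_j(y-m_{\bar N}(x),-D-v_{\bar N}(x))$. By (15) and the normal moment generating function, averaging over $y\sim N(m(x),v(x)+D)$ gives exactly $M_j(x)$. So at the finest scale, the mean and the variance need not be separated from each other.

Summing over the evaluation subsample, put

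$$\hat T_{\mathbf c,j}=\frac1{n_0}\sum_iG(X_i)\hat M_j(X_i,y_i),\qquad G=\hat\psi_J\prod_{r=1}^k\hat\delta^{[r]}_{w_r,N_r}.$$

We estimate only those terms that can be large. Define

$$\bar A_r=\begin{cases}N_r^{-\alpha_1},&w_r=1,\\ \max(N_r^{-\alpha_2},n^{-2\alpha_1}),&w_r=2,\end{cases}\qquad 
\bar M_j=\max_{a+2b=j}n^{-a\alpha_1-b\alpha_2}.$$

Lemma 4.1 gives

$$\|\delta_{w_r,N_r}(x)\|_p\lesssim\bar A_r,\qquad|M_j|\lesssim\bar M_j. \tag{18}$$

Call $(\mathbf c,j)$ *retained* if

$$\lambda^{-J/2}\bar M_j\prod_r\bar A_r>\tau_n. \tag{19}$$

The predictor $\hat F$ is the sum of $\hat T_{\mathbf c,j}/(k!\prod_rw_r)$ over the retained terms, truncated to $[0,1]$.

### 4.3 Mean Squared Error of the Predictor

Write $\sigma_r=(N_r/n)^{1/2}$.

**Lemma 4.2** *If $(\mathbf c,j)$ is retained, then every nonempty sublist of $\mathbf c$ has $\mathsf S\le\tau_n$, and*

$$n^{-1/2}\lambda^{-J/2}\prod_r\max(\sigma_r,\bar A_r)\le\tau_n. \tag{20}$$

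*Proof.* If $J=0$, the claim is $n^{-1/2}\le\tau_n$, which holds by Proposition 3.2(i).

Otherwise, form a new list $\mathbf c^+$. Replace each entry $(2,N_r)$ for which $N_r^{-\alpha_2}<n^{-2\alpha_1}$ by two entries $(1,n)$. Then append $a$ entries $(1,n)$ and $b$ entries $(2,n)$, where $(a,b)$ attains $\bar M_j$. The types in $\mathbf c^+$ sum to $J$, and $\mathsf B(\mathbf c^+)$ is the left side of (19).

By (6), every nonempty sublist of $\mathbf c^+$ has $\mathsf B>\tau_n$. By (8), it must then have $\mathsf S\le\tau_n$. Formula (7) shows that the replacement does not decrease $\mathsf S$ on any sublist of $\mathbf c$. This proves the first claim.

By (6), $\max(\sigma_r,\bar A_r)$ equals $\sigma_r$ for an entry that was not replaced. For a replaced entry it is at most one. Hence, by (7), the left side of (20) is at most $\mathsf S(\mathbf c^+)\le\tau_n$. ∎

*Proof of the upper bound in Theorem 3.1(a).* By (2), (18) and Hölder's inequality, a term that is not retained satisfies $\|T_{\mathbf c,j}\|_2\lesssim\tau_n$. It remains to bound $\hat T-T$ for a retained term, whose subscripts we drop. Put $T'=\int GM_jf$.

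Condition on replicates $0,\ldots,k$, which determine $G$. Then $\hat T$ has mean $T'$ and is a sum of independent contributions from the $\bar N$ cells of $\mathcal P_{\bar N}$. The variable $\hat M_j(x,y)$ is independent of $G$ and has bounded second moment. The evaluation count in a cell has $L_2$ norm $O(n/\bar N)$. By Minkowski's inequality, each contribution therefore has unconditional $L_2$ norm at most $C\bar N^{-1}\sup_x\|G(x)\|_2$. Lemma 4.1, (18) and (20) give

$$\|\hat T-T'\|_2\le C\bar N^{-1/2}\sup_x\|G(x)\|_2\lesssim n^{-1/2}\lambda^{-J/2}\prod_r\max(\sigma_r,\bar A_r)\le\tau_n.$$

Next put $\xi_r=\hat\delta^{[r]}_{w_r,N_r}-\delta_{w_r,N_r}$. These processes have mean zero and are independent of one another and of the pilots. By Lemma 4.1, $\|\xi_r(x)\|_2\lesssim\sigma_r$, and the values of $\xi_r$ in different cells of $\mathcal P_{N_r/2^d}$ are independent. We have

$$T'-T=\sum_{\emptyset\ne\mathcal A\subseteq\{1,\ldots,k\}}\int\hat\psi_JM_j\prod_{r\in\mathcal A}\xi_r\prod_{r\notin\mathcal A}\delta_{w_r,N_r}\,f.$$

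Fix $\mathcal A$ and let $N=\max_{r\in\mathcal A}N_r$. The values of the integrand at $x$ and $x'$ are orthogonal in $L_2$ unless both points lie in one cell of $\mathcal P_{N/2^d}$. Such pairs form a set of measure $O(1/N)$. The $L_2$ norm of the integral is therefore

$$\lesssim N^{-1/2}\lambda^{-J/2}\bar M_j\prod_{r\in\mathcal A}\sigma_r\prod_{r\notin\mathcal A}\bar A_r\le\mathsf S\big((w_r,N_r)_{r\in\mathcal A}\big)\le\tau_n.$$

The middle inequality uses $\lambda^{-j/2}\bar M_j\le1$ and $\lambda^{-w_r/2}\bar A_r\le1$, both of which follow from (6). The last is Lemma 4.2.

Sum over the $O(\log^Kn)$ terms of (17) and add the remainder. Truncation to $[0,1]$ does not increase the error, so $\|\hat F-\Psi\|_2\lesssim\tau_n$. By (3), the proof is complete. ∎

## 5 Summary

Under the normal nonparametric area level model (A1)–(A3), the minimax error for the proportion of areas below a threshold is determined, up to logarithmic factors, for every variance floor $n^{-\ell}$ with $\ell\ne\ell^*$. Above $\ell^*$, no predictor is uniformly consistent. Below $\ell^*$, the plug-in bound can be improved from $n^{-\rho_0(\ell)}$ to $n^{-\rho(\ell)}$, and no further. The improvement is obtained by combining local polynomial fits at many bandwidths.

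The boundary case $\ell=\ell^*$ and the exact logarithmic factors are not settled here. The predictor requires known smoothness and a known floor, and it is designed to establish the rate rather than for use with a moderate number of areas. Adaptation to these quantities and non-normal random effects remain to be studied.
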